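\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\DE}{\mathrm{DE}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}

\title{Bounding Discrimination in Prediction with One Weighted Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained on discrimination-free data may still discriminate once it is deployed. Zhang, Wu and Wu bounded this discrimination, with probability at least $1-\delta(t)$, in terms of the discrimination in the training data and the error bias of the classifier. Their proof quotes a uniform convergence inequality for each of the two groups and then combines the estimates. In this paper, we give a direct proof that treats both groups as one weighted sum and quotes no uniform convergence result. Beyond the inequalities of Jensen and Markov, it needs only Hoeffding's lemma and Sauer's lemma. The same argument covers finite and infinite hypothesis spaces, and it lowers the failure probability to $\delta(t)^2/8$. We also state a restriction on the VC dimension that the original theorem leaves implicit, and show that it cannot be dropped.
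\end{abstract}

\section{Introduction}

Pre-process methods for discrimination-aware classification, such as \emph{Massaging} \cite{kc}, clean the training data before a classifier is learned. Whether the classifier then treats new individuals fairly is a question about generalization. The main theorem of Zhang, Wu and Wu \cite[Theorem 1]{zww} answers it with an explicit confidence bound. Other guarantees of this kind concern different quantities or complexity measures, for example equalized odds \cite{wgos} and mutual information \cite{lcsb}. We know of no later proof of the bound in \cite{zww}.

The proof in \cite{zww} has four parts. It identifies the causal effect by truncated factorization, applies a Vapnik--Chervonenkis (VC) inequality to each group, divides the tolerance $t$ between the groups, and computes the error bias from tables of conditional frequencies. The difficulty lies in the quoted inequality, which for a group of size $r$ is taken to give the tail bound $4(2er/d)^d e^{-2rt^2}$. The version that we know from the cited book \cite{vapnik} has exponent about $rt^2$ rather than $2rt^2$. With that version and groups of equal size, this route reaches only about half of the stated exponent. Thus, writing out the textbook VC argument for each group would lengthen the proof and still not recover the theorem.

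In this paper, we write the discrimination as a single sum with signed weights, and regard each training record as chosen at random from $k$ independent candidates. We then estimate one exponential moment by conditioning first on the chosen records and then on the candidates. As a result: (1) there is no VC inequality to quote, no estimate for either group alone, and no tolerance to divide; (2) finite and infinite hypothesis spaces differ only in the choice of $k$; and (3) the error bias enters through a one-line identity.

The idea of using extra candidates is not ours. Ghost samples go back to Vapnik and Chervonenkis \cite{vc}. Devroye \cite{devroye} enlarged the ghost sample to reach the exponent $2rt^2$, at the price of evaluating the growth function at $r^2$, and Leboeuf et al.\ \cite{llm} optimize its size numerically. The closest work is that of Catoni \cite{catoni}, who bounds classification error by taking several copies of each observation, permuting them, and integrating out the extra copies with Jensen's inequality. Our Proposition~\ref{prop:pool} is a stripped-down, weighted form of his argument, phrased with the random selectors of \cite{sz,hnkrd}. What we add is its use on the signed sum, together with a choice of $k$ that yields the square of the required bound.

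\section{Problem Formulation}

\subsection{Notations and Preliminaries}

We keep the setting of \cite{zww}. An individual has a protected attribute $C\in\{c^+,c^-\}$, other attributes $\mathbf Z$, and a label $L\in\{0,1\}$. We abbreviate $(c,\mathbf z)$ to $x$. A hypothesis space $\cH$ is a fixed set of classifiers $g:x\mapsto g(x)\in\{0,1\}$. Its growth function $\Pi(r)$ is the largest number of ways in which $\cH$ labels a list of $r$ points. It is nondecreasing and at most $|\cH|$. The VC dimension $d$ is the largest $r$ with $\Pi(r)=2^r$, so $d\ge1$ if $\cH$ is infinite.

We use two classical facts.
\begin{itemize}
\item \emph{Hoeffding's lemma} \cite{hoeffding}. If $Y$ has mean zero and lies in an interval of length $b$, then $\E e^{\lambda Y}\le e^{\lambda^2b^2/8}$ for every real $\lambda$.
\item \emph{Sauer's lemma} \cite{sauer,behw}. If $r\ge d\ge 1$, then $\Pi(r)\le(er/d)^d$.
\end{itemize}

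\subsection{Model the Population and the Prediction}

The population is generated by a causal model $\cM$ \cite{pearl}, in which each attribute is a function of its parents and its own hidden variables. As in \cite{zww}, the model is Markovian (the graph is acyclic and the hidden variables are mutually independent), $C$ has no parent, and $L$ has no child. Let $\mathbf Z_c$ be the value of $\mathbf Z$ when the equation for $C$ is replaced by the constant $c$. Let $\cM_g$ be the model in which the equation for $L$ is replaced by the classifier $g$.

\begin{definition}[Discrimination in Prediction]
The discrimination in prediction of $g$ is the total effect of $C$ on the label in $\cM_g$:
\[
\DE_{\cM_g}=\E\, g(c^+,\mathbf Z_{c^+})-\E\, g(c^-,\mathbf Z_{c^-})\in[-1,1].
\]
\end{definition}

The training data $\cD$ consist of $n$ independent records $(x_j,l_j)$ from $\cM$, where $x_j=(c_j,\mathbf z_j)$. The two groups have sizes $n^+,n^-\ge1$. Since these sizes appear in the bound, \emph{all probabilities over $\cD$ are conditional on $c_1,\dots,c_n$}. The records remain independent under this conditioning. By averaging, the bounds also hold given only $n^+$ and $n^-$.

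The trained classifier $h\in\cH$ may depend on $\cD$ in any way such that $h(x)$ is measurable in $(\cD,x)$. If the learner uses independent random bits, we condition on them too.

\begin{problem}[Bound Discrimination in Prediction]
Bound $|\DE_{\cM_h}|$, with high probability, by quantities that can be computed from $\cD$ and $h$.
\end{problem}

\section{Bound Discrimination in Prediction}

\subsection{Discrimination as a Weighted Sum}

Give record $j$ the weight $w_j=1/n^+$ if $c_j=c^+$, and $w_j=-1/n^-$ if $c_j=c^-$. Then
\[
\sum_j w_j^2=\frac1\nu,\qquad\text{where}\quad \nu=\frac{n^+n^-}{n}\le\frac n4 .
\]
The discrimination in a dataset is the difference between the frequencies of the positive label in its two groups. For $\cD$, and for the dataset $\cD_g$ relabeled by $g$, it is
\[
\DE_{\cD}=\sum_j w_jl_j,\qquad \DE_{\cD_g}=\sum_j w_jg(x_j).
\]
The causal measure has the same form. Let $\mu_j(g)=\E[g(C,\mathbf Z)\mid C=c_j]$, the mean prediction for a new individual from the group of record $j$.

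\begin{proposition}\label{prop:causal}
For every classifier $g$, we have $\DE_{\cM_g}=\sum_j w_j\mu_j(g)$.
\end{proposition}

\begin{proof}
$C$ is a function of its own hidden variables and $\mathbf Z_c$ is a function of the others, so they are independent. Also $\mathbf Z=\mathbf Z_c$ when $C=c$. Hence $\E\, g(c,\mathbf Z_c)=\E[g(C,\mathbf Z)\mid C=c]$. The claim follows because the weights add up to $1$ over the group $c^+$ and to $-1$ over the group $c^-$.
\end{proof}

\subsection{Bounding the Weighted Sum}

By Proposition~\ref{prop:causal}, the sampling error of a classifier $g$ is
\[
\Delta(g)=\DE_{\cD_g}-\DE_{\cM_g}=\sum_j w_j\big(g(x_j)-\mu_j(g)\big).
\]
The next proposition is the only probabilistic estimate that we need.

\begin{proposition}\label{prop:pool}
For every integer $k\ge1$ and every $t>0$, the trained classifier satisfies
\[
P\big(|\Delta(h)|>t\big)\le 2\,\Pi(kn)\,e^{-2\nu(1-1/k)^2t^2}.
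\]
\end{proposition}

\begin{proof}
Generate $\cD$ in two steps. First draw a \emph{pool} of $kn$ independent records $(x_{ji},l_{ji})$, $j\le n$, $i\le k$, where row $j$ is drawn from the population given $C=c_j$. Then choose one entry from each row, uniformly and independently, to be $(x_j,l_j)$. This gives $\cD$ its correct distribution. Put $\theta=1-1/k$, fix $\lambda\ge0$, and define
\[
\Gamma(g)=\sum_j w_j\Big(g(x_j)-\frac1k\sum_{i=1}^k g(x_{ji})\Big).
\]

\emph{Condition on $\cD$.} Then $h$ is fixed, and the $k-1$ unchosen entries of each row are fresh draws. The average of $h$ over row $j$ therefore has conditional mean $h(x_j)/k+\theta\mu_j(h)$. So $\E[\Gamma(h)\mid\cD]=\theta\Delta(h)$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E e^{\lambda\theta|\Delta(h)|}\le \E e^{\lambda|\Gamma(h)|}.
\end{equation}

\emph{Condition instead on the pool.} Let $G\subseteq\cH$ contain one classifier for each way in which $\cH$ labels the pool, so that $|G|\le\Pi(kn)$. Whichever entries are chosen, $h$ agrees on the pool with a member of $G$. Thus
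\[
e^{\lambda|\Gamma(h)|}\le\sum_{g\in G}\big(e^{\lambda\Gamma(g)}+e^{-\lambda\Gamma(g)}\big).
\]
For fixed $g$, the $n$ terms of $\Gamma(g)$ are now independent with mean zero, and the $j$th lies in an interval of length $|w_j|$. By Hoeffding's lemma, each exponential on the right has conditional mean at most $e^{\lambda^2/(8\nu)}$. Averaging over the pool,
\begin{equation}\label{eq:count}
\E e^{\lambda|\Gamma(h)|}\le 2\,\Pi(kn)\,e^{\lambda^2/(8\nu)}.
\end{equation}

By \eqref{eq:jensen}, \eqref{eq:count} and Markov's inequality, $P(|\Delta(h)|>t)\le2\,\Pi(kn)\,e^{\lambda^2/(8\nu)-\lambda\theta t}$. Take $\lambda=4\nu\theta t$.
\end{proof}

The training labels enter through the following quantity from \cite{zww}.

\begin{definition}[Error Bias]
Let $\varepsilon_1^{\pm}$ and $\varepsilon_2^{\pm}$ be the fractions of the $n^\pm$ records in group $c^\pm$ that are false positives and false negatives of $h$, respectively. The error bias is
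$\varepsilon_{h,\cD}=(\varepsilon_1^+-\varepsilon_2^+)-(\varepsilon_1^--\varepsilon_2^-)$.
\end{definition}

The difference $h(x_j)-l_j$ is $1$ at a false positive, $-1$ at a false negative, and $0$ otherwise. Hence
\begin{equation}\label{eq:bias}
\DE_{\cD}+\varepsilon_{h,\cD}=\sum_j w_jl_j+\sum_j w_j\big(h(x_j)-l_j\big)=\DE_{\cD_h}.
\end{equation}
It remains to choose $k$.

\begin{theorem}\label{thm:main}
Let $t>0$ and
\[
\delta(t)=
\begin{cases}
4|\cH|^2\,e^{-\frac{n^+n^-}{n}t^2} & \text{if $\cH$ is finite,}\\[4pt]
4\,\dfrac{(2en^+)^d+(2en^-)^d}{d^d}\,e^{-\frac{n^+n^-}{n}t^2} & \text{if $\cH$ is infinite,}
\end{cases}
\]
where in the second case $d\le2\max(n^+,n^-)$. Then
\[
P\Big(|\DE_{\cM_h}|\le|\DE_{\cD}+\varepsilon_{h,\cD}|+t\Big)\ \ge\ 1-\min\Big\{1,\frac{\delta(t)^2}{8}\Big\}\ \ge\ 1-\delta(t).
\]
\end{theorem}

\begin{proof}
Let $p$ be the probability that the event fails. It suffices to show $p\le\delta(t)^2/8$. Since $|\DE_{\cM_h}|\le1$, we may assume $t\le1$. By \eqref{eq:bias}, failure implies $|\Delta(h)|>t$, so Proposition~\ref{prop:pool} bounds $p$ for every $k$.

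If $\cH$ is finite, let $k\to\infty$ to get $p\le2|\cH|e^{-2\nu t^2}\le\delta(t)^2/8$.

If $\cH$ is infinite, put $N=2\max(n^+,n^-)\ge n$ and take $k=\lfloor N/d\rfloor\ge1$. Write $N/(kd)=1+y$, so that $0\le y<1/k$. Using in turn $\nu t^2\le N/4$, $y^2\le1/k$ and $y-y^2/2\le\ln(1+y)$, we get
\[
2\nu t^2\Big(1-\big(1-\tfrac1k\big)^2\Big)
\le d(1+y)\Big(1-\frac1{2k}\Big)
\le d\Big(1+y-\frac{y^2}2\Big)
\le d\ln\frac{eN}{kd}.
\]
Sauer's lemma gives $\Pi(kn)\le\Pi(kN)\le(ekN/d)^d$. When the two estimates are inserted in Proposition~\ref{prop:pool}, $k$ cancels:
\[
p\le2\Big(\frac{ekN}{d}\Big)^d\Big(\frac{eN}{kd}\Big)^d e^{-2\nu t^2}
=2\bigg[\Big(\frac{eN}{d}\Big)^d e^{-\nu t^2}\bigg]^2
\le2\Big(\frac{\delta(t)}4\Big)^2=\frac{\delta(t)^2}{8}.\qedhere
\]
\end{proof}

\subsection{Range of the VC Dimension}

The bound $1-\delta(t)$ in Theorem~\ref{thm:main} is that of \cite[Theorem 1]{zww}, with the same constants. No range for $d$ is stated there, but the factors $(2en^\pm/d)^d$ come from Sauer's lemma at $r=2n^\pm$, whose hypothesis is $d\le2n^\pm$. Our condition is weaker than this. The next proposition shows that nothing is lost by imposing it.

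\begin{proposition}\label{prop:range}
Let $d\ge n^+$ and $0<t<1$. There are a causal model, an infinite $\cH$ of VC dimension $d$, and a learner with zero training error for which the event in Theorem~\ref{thm:main} has probability zero.
\end{proposition}

\begin{proof}
Let $C$ be a fair coin and $L=0$. Let the only other attribute $Z$ have domain $\mathbb N$, be independent of $C$, and be uniform on $\{1,\dots,K\}$, where $K>n^+/(1-t)$. For $A\subset\mathbb N$ with $|A|\le d$, let $g_A(c,z)=1$ exactly when $c=c^+$ and $z\notin A$. These classifiers form an infinite class. They shatter any $d$ points with $c=c^+$, cannot label $d+1$ such points all zero, and vanish when $c=c^-$. So the VC dimension is $d$.

The learner returns $h=g_A$, where $A$ is the set of values of $Z$ observed in group $c^+$. It makes no training error, and $\DE_{\cD}=\varepsilon_{h,\cD}=0$. However, $\DE_{\cM_h}\ge1-n^+/K>t$.
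\end{proof}

Thus, for $d>2\max(n^+,n^-)$, the claimed bound $1-\delta(t)$ is either trivial (when $t\ge1$ or $\delta(t)\ge1$) or false in general. The second case does occur, since $\delta(t)\to0$ as $d\to\infty$.

\section{Remove Discrimination by Relabeling}

The guarantee for methods that modify only the labels \cite[Corollary 1]{zww} also follows. We need no causal model for the modified data, and the modified records need not be independent.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let a procedure change only the labels of $\cD$ to obtain $\cD^*$, and then return $h^*\in\cH$ with $|\DE_{\cD^*}+\varepsilon_{h^*,\cD^*}|\le\tau$. Then
\[
P\big(|\DE_{\cM_{h^*}}|\le\tau+t\big)\ge1-\min\{1,\delta(t)^2/8\}.
\]
\end{corollary}

\begin{proof}
The two datasets have the same points $x_j$ and the same weights. Applying \eqref{eq:bias} to each gives $\DE_{\cD^*}+\varepsilon_{h^*,\cD^*}=\DE_{\cD}+\varepsilon_{h^*,\cD}$. Since $h^*$ is a member of $\cH$ selected from $\cD$, Theorem~\ref{thm:main} applies to it.
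\end{proof}

\section{Conclusions}

We gave a direct proof of the bound of Zhang, Wu and Wu on discrimination in prediction. It rests on two observations: (1) the discrimination in the data, the error bias and the discrimination in prediction are sums with the same signed weights; and (2) one exponential moment over a pool of $k$ candidates per record controls such a sum for any trained classifier. Choosing $k$ then gives the theorem for finite and infinite hypothesis spaces, with failure probability at most $\delta(t)^2/8$.

\begin{thebibliography}{99}\small

\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36(4):929--965, 1989.

\bibitem{catoni} O. Catoni. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

\bibitem{devroye} L. Devroye. Bounds for the uniform deviation of empirical measures. \emph{J. Multivariate Anal.}, 12:72--79, 1982.

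\bibitem{hnkrd} M. Haghifam, J. Negrea, A. Khisti, D. M. Roy, and G. K. Dziugaite. Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms. arXiv:2004.12983, 2020.

\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{kc} F. Kamiran and T. Calders. Classifying without discriminating. In \emph{International Conference on Computer, Control and Communication}, 2009.

\bibitem{lcsb} F. Laakom, H. Chen, J. Schmidhuber, and Y. Bu. Fairness overfitting in machine learning: An information-theoretic perspective. arXiv:2506.07861, 2025.

\bibitem{llm} J.-S. Leboeuf, F. LeBlanc, and M. Marchand. Improving generalization bounds for VC classes using the hypergeometric tail inversion. arXiv:2111.00062, 2021.

\bibitem{pearl} J. Pearl. \emph{Causality}. Cambridge University Press, 2nd edition, 2009.

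\bibitem{sauer} N. Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}, 13:145--147, 1972.

\bibitem{sz} T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In \emph{COLT}, 2020.

\bibitem{vapnik} V. N. Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.

\bibitem{vc} V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16(2):264--280, 1971.

\bibitem{wgos} B. Woodworth, S. Gunasekar, M. I. Ohannessian, and N. Srebro. Learning non-discriminatory predictors. In \emph{COLT}, 2017. arXiv:1702.06081.

\bibitem{zww} L. Zhang, Y. Wu, and X. Wu. Achieving non-discrimination in prediction. In \emph{IJCAI}, 2018. arXiv:1703.00060.

\end{thebibliography}

\end{document}
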